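# How Many Factors Can the Data Reveal? A Computational Limit to Telling the APT from the "AIPT"

Claude

*Autonomous unpublished manuscript*

**Abstract.** The success of large factor models has been read as evidence that returns are driven by more factors than there are observations. We show that even an economy built on this conjecture cannot supply such evidence. Consider an isotropic economy with $P$ nonlinear factors, where $P$ may be infinite, observed for $T$ periods. Assuming the standard hardness of tensor PCA, we construct a second economy that no polynomial-time computation can tell from the first, and in which about $\min(P^{1/2},T^{2/3})$ factors price all assets up to a vanishing error. An explicit test shows that both exponents are sharp. In the few-factor economy, the large factor model earns the highest Sharpe ratio of any polynomial-time strategy, even when the data suffice to learn the true stochastic discount factor.

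## 1 Introduction

According to the APT of Ross (1976), a few factors explain expected returns up to small errors. Didisheim, Ke, Kelly, and Malamud (2024, DKKM henceforth) propose an alternative, the AIPT, in which the number of factors is enormous. They find that out-of-sample performance keeps improving as a model trained on 360 months grows to 360,000 factors. They conclude that the data favor many factors over few.

That evidence compares particular estimators. It leaves open whether a better search would find a small model that does as well. In this paper, we ask how many factors *any* feasible empirical method can show to be necessary.

### 1.1 The Number of Factors That Can Be Detected

Suppose that the AIPT is true. We prove that no polynomial-time method can establish that substantially more than

$$\min\big(P^{1/2},\,T^{2/3}\big)$$

factors are needed. The reason is that a second economy, priced by about this many factors, generates data that look the same to every such method. It has the same virtue-of-complexity curves, the same failure of principal components, and the same results for trained neural networks.

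The statement covers the economy generated by the random Fourier factors of DKKM, for which $P=\infty$. For polynomial factors, the bound $P^{1/2}$ holds even for an observer who is told every expected return.

The result rests on one standard conjecture from computational statistics, the hardness of tensor principal component analysis (PCA). Our converse needs no conjecture. A test based on the effective rank of a matrix of factor premia rejects smaller models, and shows that neither exponent can be lowered.

### 1.2 Why Large Models Dominate

The construction also gives a new explanation for the dominance of large models. In the few-factor economy, a large ridge model is asymptotically optimal among all feasible strategies. This remains true when the small pricing model has $o(T)$ parameters and exhaustive search would learn it. The limit to learning is then entirely computational.

The construction is a Markov chain. It starts from a dense Gaussian vector of risk premia, and repeatedly shrinks the vector and adds one weak factor. Each added factor leaves a faint trace, and together these traces would be easy to detect. We show that the part of the trace visible to feasible methods is an explicit polynomial, and we cancel it with a small drift. The premia therefore look Gaussian at every step. Meanwhile the dense starting point decays, and only the added factors and a small error remain.

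### 1.3 Literature Review

Kelly, Malamud, and Zhou (2024) and DKKM characterize ridge estimators in complex models. Chen, Kelly, and Malamud (2025) note that ridge is Bayes optimal under a dense prior. Martin and Nagel (2022) and Da, Nagel, and Xiu (2022) study statistical limits to learning. Kozak, Nagel, and Santosh (2020), Nagel (2025), and Afsharhajari and Li (2026) debate what the performance of dense models means. Computational limits enter finance in Arora et al. (2011) and Hasanhodzic, Lo, and Viola (2011). None of these papers bounds the number of factors that can be established.

Mathematically, the closest work is Wein (2023). He shows that low-degree polynomials cannot decompose a random order-$\ell$ tensor in dimension $D$ once its rank is well above $D^{\ell/2}$, and asks for evidence based on reductions. He also notes that such a tensor remains easy to distinguish from a Gaussian one up to rank about $D^\ell$. De and Kunisky (2026) study related testing problems for sums of independent tensors. Our Proposition 1 gives, by reduction, tensors of approximate rank $D^{\ell/2+\varepsilon}$ that no polynomial-time algorithm can distinguish from Gaussian.

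Lemma 2 adapts to Gaussian data the amplification argument of Nagda and Raghavendra (2025) for planted clique. The idea of removing a low-degree advantage by perturbing the planted law is also theirs. Our new step is to remove it by a drift, which lets us plant repeatedly until the planted part replaces the noise.

Song, Zadik, and Bruna (2021) and Goldwasser et al. (2022) use lattice problems to hide a periodic neuron or a backdoor. The performance formula for ridge in Theorem 4 is familiar from Ghorbani et al. (2021) and Misiakiewicz (2022). Our test uses unbiased trace estimates in the spirit of Kong and Valiant (2017).

Section 2 sets out the framework, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Assets and Conditioning Information

Each of $N$ stocks has $D$ characteristics, normalized to lie on the unit sphere $\mathbb S\subset\mathbb R^D$. An *economy* is a possibly random function $\mu:\mathbb S\to\mathbb R$. Excess returns are

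$$R_{t+1}=\mu_t+\epsilon_{t+1},\qquad \mu_t=N^{-1/2}\big(\mu(Z_{i,t})\big)_{i=1}^N,\qquad t=0,\dots,T. \tag{1}$$

The first $T$ returns are used for training and the last for evaluation. The *panel* consists of all characteristics and returns.

We write $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|$ and $\|\cdot\|_p$ of functions on $\mathbb S$ are the $L^2$ and $L^p$ norms under the uniform law. The efficient portfolio is proportional to $\mu_t$, and its squared Sharpe ratio $|\mu_t|^2$ averages to $\|\mu\|^2$.

**Assumption 1.** *The $Z_{i,t}$ are uniform on $\mathbb S$ and the $\epsilon_{i,t}$ are standard normal. They are independent of each other and of $\mu$. As $D\to\infty$, we have $T\asymp D^\kappa$ for a fixed $\kappa\ge1$, $N/(T\log T)\to\infty$, and $N\le D^{O(1)}$.*

### 2.2 Small Factor Models

A *factor* is a managed portfolio $N^{-1/2}\sum_i g(u'Z_{i,t})R_{i,t+1}$, where $u\in\mathbb S$ and $g$ is any square-integrable link. This includes linear factors, sorts on a composite score with fixed breakpoints, and Fourier factors. The pricing error of the best $K$-factor model is

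$$e_K(\mu)=\inf_{g_j,u_j}\Big\|\mu-\sum_{j=1}^K g_j(u_j'\,\cdot)\Big\|.$$

If $e_K(\mu)<\eta$, there are $K$ factors relative to which the sum of squared conditional alphas over all stocks has expectation below $\eta^2$. We use "APT" for this approximate pricing relation. As in the theory of DKKM, the factors need not be pervasive.

### 2.3 Random Fourier Factors and the AIPT Economy

Let $Y_\ell:\mathbb S\to\mathbb R^{d_\ell}$ be an orthonormal basis of the spherical harmonics of degree $\ell$, where $d_\ell\sim D^\ell/\ell!$. These are the $\ell$-way interactions among characteristics.

**Assumption 2.** *The AIPT economy is $\mu^{AIPT}=\sum_{\ell\ge0}\lambda_\ell'Y_\ell$, with independent $\lambda_\ell\sim N(0,m_\ell I/d_\ell)$ and $\sum_\ell m_\ell\le\theta^2$ for a fixed $\theta$.*

This economy has $P=\sum_{\ell:\,m_\ell>0}d_\ell$ independent risk premia. The $m_\ell$ may depend on $D$.

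The leading example is the *Fourier economy*. It puts independent Gaussian premia on the features $\sin(\gamma\omega'z)$ and $\cos(\gamma\omega'z)$, with $\omega\sim N(0,I)$, and lets the number of features go to infinity. Its covariance is $\theta^2e^{-\gamma^2|z-\tilde z|^2/2}$, and $m_\ell\to\theta^2e^{-\gamma^2}\gamma^{2\ell}/\ell!>0$ for every $\ell$.

### 2.4 Feasible Procedures

A procedure is *feasible* if it runs in time polynomial in $D$. It may use real arithmetic, square roots, comparisons, Gaussian random numbers, and polynomially many constants that depend on $D$. Other functions are evaluated numerically.

Two sequences of random objects $X$ and $\tilde X$ are *indistinguishable* if $Ef(X)-Ef(\tilde X)\to0$ for every feasible $f$ with values in $[-1,1]$. This relation is transitive. It survives feasible processing and changes of $o(1)$ in total variation.

**Assumption 3 (Tensor PCA is hard).** *Fix $\ell\ge1$ and $\delta>0$. Let $W\in(\mathbb R^D)^{\otimes\ell}$ have independent standard normal entries, and let $u$ be uniform on $\mathbb S$. No feasible test distinguishes $W$ from $D^{\ell/4-\delta}u^{\otimes\ell}+W$ with error probabilities tending to zero along an infinite sequence of $D$.*

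For $\ell\le2$ this follows from a second-moment calculation. For $\ell\ge3$ it is the standard conjecture for the model of Richard and Montanari (2014). Hopkins et al. (2017), Kunisky, Wein, and Bandeira (2019), Brennan and Bresler (2020), and Dudeja and Hsu (2021) give evidence for it.

### 2.5 Performance Metric

A strategy maps the training data and $Z_T$ into weights $w\in\mathbb R^N$. Its out-of-sample Sharpe ratio is its expected return divided by the square root of its expected conditional variance:

$$SR(w)=E[w'R_{T+1}]\big/\big(E|w|^2\big)^{1/2}.$$

The *large factor model* $w^{LFM}$ is the posterior mean of $\mu_T$ computed under Assumption 2. It is linear in returns. In the Fourier economy it is the many-factor limit of the ridge portfolio of DKKM, with a suitable penalty and with the sample second moment of the factors replaced by their average conditional covariance.

## 3 Theoretical Limits to Counting Factors

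### 3.1 Dense Premia with a Hidden Small Model

Put $v_\ell(u)=Y_\ell(u)/\sqrt{d_\ell}$. This is a unit vector, and $v_\ell(u)'Y_\ell(z)$ is a polynomial in $u'z$. Thus $v_\ell(u)$ is the coefficient vector of a single factor.

**Proposition 1.** *Suppose that Assumption 3 holds. Fix $\ell\ge1$ and $\delta\in(0,1/2)$, and let $n=d_\ell$. One can feasibly sample a vector*

$$X=\sum_{j=1}^{J}c_j\,v_\ell(u_j)+e,\qquad |c_j|\le1,$$

*that is indistinguishable from $N(0,I_n/n)$, where $E|e|=O(D^{-\delta})$ and $J\le n^{1/2}D^{2\delta}$ with probability tending to one. The construction is invariant under rotations of $\mathbb S$ and under a change of sign.*

What appear to be $n$ independent risk premia can therefore come from about $\sqrt n$ factors.

### 3.2 The APT and the AIPT Are Indistinguishable

Define

$$K_*=\max\Big\{1,\ \max_{\ell\ge1:\ m_\ell>0}\ \min\big(d_\ell^{1/2},\ T^2/d_\ell\big)\Big\}\ \le\ \min\big(P^{1/2},T^{2/3}\big). \tag{2}$$

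The last bound holds because a minimum is at most the weighted geometric mean $(d_\ell^{1/2})^{2/3}(T^2/d_\ell)^{1/3}$. We now state the main result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$. There is a random economy $\mu^{APT}$ such that:*

*i. For $K=\lfloor K_*D^\varepsilon\rfloor$ and all large $D$, we have $e_K(\mu^{APT})\le\theta D^{-\varepsilon/6}$ almost surely.*

*ii. The panels generated by $\mu^{APT}$ and $\mu^{AIPT}$ are indistinguishable.*

*iii. Suppose that $m_\ell=0$ beyond a fixed degree, and replace $K_*$ by $P^{1/2}$ in part i. Then $\mu^{APT}$ can be chosen so that the coefficient vectors of the two economies are themselves indistinguishable. This part does not use Assumption 1.*

Consider any feasible test of the hypothesis that $K$ factors price all assets up to a vanishing error. By parts i and ii, its asymptotic power against the AIPT economy is no larger than its size. Yet the hypothesis can be badly false. In the Fourier economy, $e_K$ stays bounded away from zero whenever $K$ grows polynomially in $T$ (see Appendix F).

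Part iii applies to any data feasibly generated from $\mu$. This allows persistent characteristics, heavy tails, pervasive risks, and any polynomial sample size.

The links in $\mu^{APT}$ are polynomials of bounded degree. Such a link $g(x)$ is the uniform limit of $g(\sin(\eta x)/\eta)$ as $\eta\to0$, and the latter is a sum of a bounded number of Fourier features. The theorem therefore also holds if only Fourier factors are admitted.

### 3.3 Testing Smaller Models

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\ell\ge2$ be even with $\liminf m_\ell>0$, and let $K\ge1$ satisfy*

$$K=o\big(\min(d_\ell^{1/2},\,T^2/d_\ell)\big).$$

*There is a feasible test whose rejection probability tends to one under $\mu^{AIPT}$, and to zero under every sequence of economies with $\|\mu\|_4=O_P(1)$ and $e_K(\mu)\to0$.*

The test arranges the premia of $\ell$-way interaction portfolios in a square matrix. Each factor contributes at most rank one to this matrix, whatever its link. The test rejects when the estimated effective rank is too large.

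When the maximum in (2) is attained at an even degree whose $m_\ell$ is bounded away from zero, Theorems 2 and 3 match up to the factor $D^\varepsilon$. In the Fourier economy this happens whenever $[4\kappa/3-2/3,\ 4\kappa/3+1/3]$ contains an even integer. For the remaining $\kappa$, a gap of at most $D^{1/2+\varepsilon}$ is left open. For every $\kappa>1$, the test covers $K=o((T/D)^{2/3})$.

### 3.4 The Dominance of Large Factor Models

Let $L=\lfloor2\kappa\rfloor$ and

$$\mathcal S^2=\sum_{\ell\le L}\frac{m_\ell^2}{m_\ell+d_\ell/T},\qquad \mathcal S_{\max}^2=\sum_{\ell\le L}m_\ell .$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\liminf\mathcal S>0$. In the economy $\mu^{APT}$ of Theorem 2, parts i and ii:*

*i. $SR(w^{LFM})=\mathcal S+o(1)$.*

*ii. Every feasible strategy has $SR(w)\le\mathcal S+o(1)$.*

*iii. If $KD\log D=o(T)$, exhaustive search over $K$-factor models attains $SR=\mathcal S_{\max}+o(1)$, the Sharpe ratio of the true efficient portfolio.*

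For small $\varepsilon$, the condition in part iii holds whenever $\kappa>3$. In the Fourier economy, $\mathcal S_{\max}-\mathcal S$ is bounded away from zero. An observer with unlimited computing power can then tell the two economies apart, so the restriction to feasible procedures is essential.

### 3.5 Illustrating the Theory

**Calibration 1: Proportional complexity.** Let $m_4=1$, set all other $m_\ell$ to zero, and let $P/T\to10$. The managed portfolios then have asymptotically identity covariance and independent Gaussian premia, as in the AIPT calibration of DKKM.

Here $K_*\asymp T^{1/2}$, and the test attains this order. The same apparent data arise from about $T^{1/2}$ factors with about $T^{3/4}$ parameters. Feasible strategies earn at most $1/\sqrt{11}\approx0.30$ per period, while exhaustive search earns $1$.

**Calibration 2: Random Fourier factors.** Take the Fourier economy with $T\asymp D^6$. The maximum in (2) is attained at $\ell=8$, so $K_*\asymp T^{2/3}$. A feasible test rejects all models with $o(T^{2/3})$ factors. No feasible test rejects $T^{2/3+\varepsilon}$ factors, although no polynomial number of factors prices this economy.

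## 4 Conclusion

Feasible methods can refute small factor models, but only up to about $\min(P^{1/2},T^{2/3})$ factors. Past that point, few-factor and many-factor economies can have the same empirical implications, including the optimality of very large models. The success of a model with $P\gg T$ is a good reason to use it. That success does not show that returns are driven by more than $T$ factors.

The impossibility results are conditional on Assumption 3, and they concern isotropic premia and approximate pricing. Exact pricing at the same threshold, general covariance structures for the premia, and the gap at odd degrees remain open.

# Appendix

## A Road Map

- Section B collects standard facts and bounds for the panel.
- Section C describes what feasible procedures see of one hidden factor.
- Section D proves Proposition 1.
- Sections E, F, and G prove Theorems 2, 3, and 4.

Constants $C$ do not depend on $D$. A quantity is *negligible* if it is $O(D^{-a})$ for every $a$.

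## B Auxiliary Results

We use the following standard facts.

**(F1) Harmonics.** We have $Y_\ell(z)'Y_\ell(u)=d_\ell\Gamma_\ell(z'u)$, where $\Gamma_\ell$ is a polynomial with $\Gamma_\ell(1)=1$. For uniform $u$, $E[v_\ell v_\ell']=I/d_\ell$ and $E[\Gamma_\ell\Gamma_k]=\mathbf 1_{\ell=k}/d_\ell$. The dimensions $d_\ell$ increase with $\ell$. Rotations of $\mathbb S$ act orthogonally and irreducibly on $\mathbb R^{d_\ell}$. The Funk–Hecke formula says that $E[g(u'Z)H(Z)]=c_\ell(g)H(u)$ for every harmonic $H$ of degree $\ell$.

**(F2) Hypercontractivity.** For $p\ge2$, the $L^p$ norm of a polynomial of degree $q$ is at most $C_{p,q}$ times its $L^2$ norm. This holds in every dimension, for Gaussian measure and on the sphere (Beckner, 1992). Minkowski's inequality extends it to vector-valued polynomials.

**(F3) Anticoncentration** (Carbery and Wright, 2001). A nonzero polynomial $g$ of degree at most $Q$ in a standard Gaussian vector satisfies $\Pr\big(|g|\le t\,(Eg^2)^{1/2}\big)\le CQt^{1/Q}$.

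**(F4) Tensors.** Harmonics of degree $\ell$ correspond to traceless symmetric tensors, and their $L^2$ and Frobenius inner products are proportional. Projection onto these tensors gives a linear map $\Pi$ with $\Pi\Pi'=I$ and $\Pi u^{\otimes\ell}=c\,v_\ell(u)$. Here $c^2=d_\ell\,\ell!/[D(D+2)\cdots(D+2\ell-2)]\to1$.

Let $\Phi$ be the matrix with rows $N^{-1/2}(Y_\ell(Z_{i,t})')_{\ell\le L}$. Let $\mathcal K$ be the matrix with entries $N^{-1}\sum_{\ell>L}m_\ell\Gamma_\ell(Z_{i,t}'Z_{j,s})$. Given the characteristics, $\mathcal K$ is the covariance that degrees above $L$ add to the stacked AIPT returns. The next lemma holds with either $T$ or $T+1$ dates.

**Lemma 1.** *Under Assumptions 1 and 2, $\|\Phi'\Phi/T-I\|_{op}\to0$ in probability and $E\|\mathcal K\|_F^2\to0$.*

*Proof.* Let $d=\sum_{\ell\le L}d_\ell=O(T^2)$. The matrix $\Phi'\Phi$ is a sum of independent positive semidefinite matrices, each with norm $d/N$ and mean $I/N$. By the matrix Chernoff bound (Tropp, 2012), a relative deviation $\eta\in(0,1)$ has probability at most $2d\exp(-\eta^2NT/(3d))$. This tends to zero because $N/(T\log T)\to\infty$.

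Summing the diagonal and off-diagonal entries of $\mathcal K$ separately and using (F1) gives $E\|\mathcal K\|_F^2\le C\theta^4(T/N+T^2/d_{L+1})$. This tends to zero because $L+1>2\kappa$. □

## C What Feasible Procedures See of One Factor

Fix $\ell\ge1$ and let $n=d_\ell$. Let $W\sim N(0,I_n)$. Independently, let $v=\pm v_\ell(u)$, with a fair sign and uniform $u$. For an amplitude $b\ge0$, define

$$\Lambda_q(y)=\frac{b^q}{q!}\,E_v\big[He_q(v'y)\big],$$

where $He_q$ is the Hermite polynomial. Then $\Lambda_q$ lies in the $q$-th Hermite space and vanishes for odd $q$. It is invariant under rotations and changes of sign. Moreover,

$$\Lambda_2(y)=\frac{b^2}{2n}\big(|y|^2-n\big),\qquad E\Lambda_q(W)^2=\frac{b^{2q}}{q!}E(v'\tilde v)^q\le C_q\Big(\frac{b^2}{\sqrt n}\Big)^q. \tag{3}$$

Here $\tilde v$ is an independent copy of $v$. The inequality follows from (F2) and $E(v'\tilde v)^2=1/n$.

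**Lemma 2.** *Suppose that Assumption 3 holds. Fix $\delta,B>0$ and an integer $Q\ge\max\{4,\,4(B+2)/\delta\}$. Let $b^2\le\sqrt n\,D^{-\delta}$ and $p=\sum_{q=2}^Q\Lambda_q$. For every feasible $\phi$ with values in $[-1,1]$ and all large $D$,*

$$\big|E\phi(W+bv)-E[\phi(W)(1+p(W))]\big|\le D^{-B}.$$

The bound is uniform over procedures that share one program and one polynomial time bound and differ only in their constants, because the worst constants can be selected for each $D$.

*Proof.* Call the difference $\Delta$, and suppose that $|\Delta|>D^{-B}$ for infinitely many $D$. We build a feasible test of $W$ against $W+\beta v$, where $\beta=n^{1/4}D^{-\delta/4}$. This contradicts Assumption 3 with exponent $\delta/5$. Indeed, that tensor problem is turned into this one by applying $\Pi$ from (F4), multiplying by a random sign, and mixing in independent noise.

*Step 1: Symmetrize.* Let $\bar\phi(y)$ be the expectation of $\phi$ over its own randomness after a random rotation and a random sign are applied to $y$. Write $\bar\phi=\sum_q\phi_q$ for its Hermite decomposition. By invariance, for each fixed $v$ we have $E\phi_q(W+av)=c_qa^q$, where $c_q=E[\bar\phi(W)He_q(v'W)]/q!$ does not depend on $v$. Averaging over $v$ gives $c_qb^q=E[\phi(W)\Lambda_q(W)]$. So for each fixed $v$,

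$$\Delta=E\bar\phi(W+bv)-\sum_{q\le Q}c_qb^q. \tag{4}$$

*Step 2: Define the statistic.* Put $\tau=b/\beta\le D^{-\delta/4}$, so that $\tau^Q\le D^{-B-2}$. Let $U_\tau g(y)=Eg(\tau y+\sqrt{1-\tau^2}\,W)$. This operator multiplies the $q$-th Hermite component by $\tau^q$. Define

$$H=U_\tau\bar\phi-\sum_{q\le Q}\tau^q\phi_q .$$

Under the null, $EH(W)^2\le\tau^{2Q}\le D^{-2B-4}$. Hence $|H(W)|\le D^{-B-1}/4$ with probability tending to one.

*Step 3: The alternative.* Fix $v$. We have

$$(U_\tau\bar\phi)(W+\beta v)=\big(U_\tau[\bar\phi(\cdot+bv)]\big)(W).$$

The Hermite components of the right side above degree $Q$ have total second moment at most $\tau^{2Q}$. Therefore $H(W+\beta v)=g(W)+r(W)$, where $g$ is a polynomial of degree at most $Q$, $Er=0$, and $Er^2\le D^{-2B-4}$.

By (4), $Eg=\Delta$, so $(Eg^2)^{1/2}>D^{-B}$. By (F3), $\Pr(|g|\le D^{-B-1})\le CQD^{-1/Q}\to0$. Hence $|H(W+\beta v)|\ge3D^{-B-1}/4$ with probability tending to one.

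*Step 4: Feasibility.* The value $U_\tau\bar\phi(y)$ is the mean of a bounded variable that can be feasibly sampled. Each of the $O(n^Q)$ orthonormal Hermite coefficients of degree at most $Q$ is the mean of a feasibly sampled variable with variance at most one. Under both hypotheses, these Hermite polynomials evaluated at the input are bounded by $D^C$ with probability tending to one. Polynomially many Monte Carlo draws therefore give $H$ to within $D^{-B-1}/8$ with probability tending to one. Comparing $|H|$ with $D^{-B-1}/2$ is the required test. □

**Lemma 3.** *Suppose that Assumption 3 holds, $b^2\le\sqrt n\,D^{-\delta}$, $J\le D^{O(1)}$, and $Jb^4/n\to0$. Let $v_1,\dots,v_J$ be independent copies of $v$. Then $W+b\sum_{j}v_j$ is indistinguishable from $N(0,(1+Jb^2/n)I)$.*

*Proof.* Put $s=b^2/n$, and let $\rho$ be the density of $N(0,(1+s)I)$ relative to $N(0,I)$. Its Hermite expansion begins with $1+\Lambda_2$, and

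$$E(\rho-1-\Lambda_2)^2=(1-s^2)^{-n/2}-1-ns^2/2=O\big((b^4/n)^2\big).$$

By (3), $p-\Lambda_2$ also has $L^2$ norm $O(b^4/n)$.

Now replace the terms $bv_j$ by independent $N(0,sI)$ vectors one at a time, as in Lindeberg's method. In each replacement, absorb the other terms into the test and apply Lemma 2. The expectation of the test changes by $O(b^4/n+D^{-B})$. Sum over $j$ and take $B$ large. □

## D Proof of Proposition 1

Put

$$b^2=\sqrt n\,D^{-\delta},\qquad \alpha=\frac{b^2}{2n},\qquad J_0=\frac{\delta\log D}{\alpha}=2\delta\sqrt n\,D^\delta\log D,\qquad B=\ell+2 .$$

Then $J_0D^{-B}=O(D^{-1})$. Take $Q$ and $p$ from Lemma 2.

*Step 1: The drift.* Let $\Psi=\sum_{q=2}^Q\Lambda_q/q$. The Ornstein–Uhlenbeck operator $g\mapsto y'\nabla g-\operatorname{div}\nabla g$ multiplies the $q$-th Hermite space by $q$, so

$$y'\nabla\Psi-\operatorname{div}\nabla\Psi=p. \tag{5}$$

By (3), $\nabla\Psi(y)=\alpha y+G(y)$, where $G=\sum_{q=4}^Q\nabla\Lambda_q/q$ satisfies

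$$E|G(W)|^2=\sum_{q=4}^Q\frac1q\,E\Lambda_q(W)^2=O(D^{-4\delta}). \tag{6}$$

Let $\chi$ be a twice continuously differentiable piecewise polynomial with values in $[0,1]$, equal to one on $[0,2]$ and to zero on $[3,\infty)$. Set

$$\tilde G(y)=\chi(|G(y)|^2)\,\chi(|y|^2/n)\,G(y),\qquad V(y)=-\alpha y-\tilde G(y).$$

Then $|\tilde G|\le2$ and $\|\nabla V\|_{op}\le D^C$ everywhere. The field $V$ is feasible to evaluate, because $\Psi$ has polynomially many coefficients.

On the open set $\mathcal O=\{|y|^2<2n,\ |G(y)|^2<2\}$ we have $V=-\nabla\Psi$. By (6), (F2), and the chi-square tail bound, $\Pr(W\notin\mathcal O)$ is negligible.

*Step 2: The drift cancels the visible trace.* Let $h=D^{-C_1}$ for a large constant $C_1$, and let $\mathcal T(y)=y+hV(y)$. This map is a diffeomorphism, since $h\|\nabla V\|_{op}\le1/2$. Changing variables gives, for every bounded $f$,

$$Ef(W)=E[f(\mathcal T(W))\,\mathcal J(W)],\qquad \mathcal J=\det(I+h\nabla V)\,e^{-h\,y'V-h^2|V|^2/2}. \tag{7}$$

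On $\mathcal O$, Taylor's formula and (5) give

$$\mathcal J=1+h(\operatorname{div}V-y'V)+O(h^2D^C)=1+hp+O(h^2D^C),$$

where $C$ does not depend on $C_1$. The integral of $|1+hp|$ off $\mathcal O$ is negligible. Since $\mathcal J\ge0$ and $E\mathcal J=1=E[1+hp]$, the integral of $\mathcal J$ off $\mathcal O$ is $O(h^2D^C)$ plus a negligible term. For large $C_1$ we conclude that

$$E|\mathcal J(W)-1-hp(W)|=O(hD^{-B}). \tag{8}$$

*Step 3: The chain.* Let $X_0\sim N(0,I_n)$ and

$$X_{j+1}=\mathcal T(X_j+I_j\,b\,v_j),\qquad 0\le j<S=\lceil J_0/h\rceil .$$

Here the $v_j$ are copies of $v$, the $I_j$ are Bernoulli$(h)$, and all are independent. The chain can be run in polynomial time, and it is invariant under rotations and changes of sign.

Let $f$ be feasible with values in $[-1,1]$, and put $\phi=f\circ\mathcal T$. By Lemma 2, then (8), then (7),

$$\begin{aligned}Ef(X_1)&=(1-h)E\phi(W)+hE\phi(W+bv)\\&=E[\phi(W)(1+hp(W))]+O(hD^{-B})\\&=Ef(W)+O(hD^{-B}).\end{aligned}$$

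Apply this to the procedure that runs $j$ steps of the chain from its input and then applies $f$. It gives $Ef(X_{j+1})-Ef(X_j)=O(hD^{-B})$, uniformly in $j<S$. Summing,

$$\max_{j\le S}|Ef(X_j)-Ef(W)|=O(J_0D^{-B})=O(D^{-1}). \tag{9}$$

Thus $X=X_S/\sqrt n$ is indistinguishable from $N(0,I/n)$.

*Step 4: The hidden representation.* With $a=1-h\alpha$, unrolling the recursion gives

$$X_S=\sum_{j<S}a^{S-j}I_j\,b\,v_j\;+\;a^SX_0\;-\;h\sum_{j<S}a^{S-1-j}\,\tilde G(X_j+I_jbv_j).$$

The first sum has a binomial number of nonzero terms, with mean at most $J_0+1$. This number is at most $\sqrt n\,D^{2\delta}$ with probability tending to one. Each coefficient is at most $b\le\sqrt n$.

For the second term, $a^S\le e^{-\alpha J_0}=D^{-\delta}$, so its expected norm is at most $\sqrt n\,D^{-\delta}$.

For the third term, note that $|\tilde G|/2$ is itself a feasible test. By (6) and (9),

$$E|\tilde G(X_j+I_jbv_j)|\le E|\tilde G(W)|+O(D^{-1}+h)=O(D^{-2\delta}).$$

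Since $h\sum_ja^j\le1/\alpha$, the third term has expected norm $O(D^{-2\delta}/\alpha)=O(\sqrt n\,D^{-\delta})$. Dividing by $\sqrt n$ completes the proof. □

## E Proof of Theorem 2

Let $\delta=\varepsilon/3$ and $\sigma^2=1/(2T)$. We set $\mu^{APT}=\sum_{\ell\le L}\tilde\lambda_\ell'Y_\ell$, with independent blocks. Take $\tilde\lambda_0\sim N(0,m_0)$, which is one factor. Take $\tilde\lambda_\ell=0$ if $m_\ell=0$. For the other degrees, write $n=d_\ell$ and distinguish two cases.

*Low degrees: $\sqrt n\le T^2/n$.* Put $\tilde\lambda_\ell=\sqrt{m_\ell}\,X$, with $X$ from Proposition 1. It is indistinguishable from $\lambda_\ell$.

*High degrees: $\sqrt n>T^2/n$.* Put $J=\lceil D^{2\delta}\max(1,T^2/n)\rceil$ and $\tilde\lambda_\ell=\sqrt{m_\ell/J}\sum_{j\le J}v_j$. In units of $\sigma$, the squared amplitude is $b^2=2Tm_\ell/J$. Then $Jb^4/n=O(D^{-2\delta})$ and $b^2/\sqrt n=O(D^{-2\delta})$. By Lemma 3, $\tilde\lambda_\ell+\sigma W$ is indistinguishable from $\lambda_\ell+\sigma W$.

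In both cases $|\tilde\lambda_\ell|^2/m_\ell\to1$ in probability. In the first case this holds because the norm is a feasible statistic. In the second, the ratio has mean one and variance at most $2/n$.

Finally, reset a block to zero if $|\tilde\lambda_\ell|^2>2m_\ell$. Also reset a low-degree block to zero if it has more than $\sqrt n\,D^{2\delta}$ terms or if $|e|>D^{-\delta/2}$. These events have vanishing probability, so indistinguishability is unaffected.

*Part i.* The number of factors is $O(K_*D^{2\delta})$, which is at most $K$ for large $D$. The squared error is at most $\sum_\ell m_\ell D^{-\delta}\le\theta^2D^{-\varepsilon/3}$.

*Part ii.* Exchanging the blocks one at a time shows that $\tilde\lambda+\sigma W$ is indistinguishable from $\lambda_{\le L}+\sigma W$. Given a vector $y=x+\sigma W$, draw the characteristics. By Lemma 1, $\sigma^2\Phi\Phi'\preceq I$ with probability tending to one. On that event, output the returns

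$$\Phi y+N(0,\ I-\sigma^2\Phi\Phi').$$

Given $x$ and the characteristics, these returns have law $N(\Phi x,I)$, as in (1). The map is feasible. Hence the panel of $\mu^{APT}$ is indistinguishable from the panel of $\mu^{AIPT}$ truncated at degree $L$.

Restoring the higher degrees changes the noise from $N(0,I)$ to $N(0,I+\mathcal K)$. The Kullback–Leibler divergence of the latter from the former is at most $\|\mathcal K\|_F^2/4$. By Lemma 1 and Pinsker's inequality, the change is $o(1)$ in total variation.

*Part iii.* Use the low-degree construction at every degree $\ell\ge1$ with $m_\ell>0$. No added noise is needed, and the number of factors is $O(P^{1/2}D^{2\delta})$. □

## F Proof of Theorem 3

*Step 1: A rank inequality.* Choose $\ell$ disjoint groups of $\lfloor D/\ell\rfloor$ characteristics. The monomials that take one characteristic from each group are mutually orthogonal harmonics of degree $\ell$, with equal norms. Normalize them.

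Arrange their inner products with $\mu$ in an $r\times r$ matrix $M$, where $r=\lfloor D/\ell\rfloor^{\ell/2}\asymp d_\ell^{1/2}$. The first $\ell/2$ groups index the rows and the others index the columns. Put

$$A_1=\operatorname{tr}(MM'),\qquad A_2=\operatorname{tr}\big((MM')^2\big).$$

By the Funk–Hecke formula, a single factor contributes a matrix of rank at most one. By Bessel's inequality, the Frobenius distance from $M$ to the matrices of rank at most $K$ is at most $e_K(\mu)$. Applying Cauchy–Schwarz to the $K$ largest squared singular values gives

$$A_1\le\sqrt{KA_2}+e_K(\mu)^2. \tag{10}$$

Under $\mu^{AIPT}$, the entries of $M$ are independent $N(0,m_\ell/d_\ell)$. Hence $A_1=a_0+o_P(1)$, where $a_0=r^2m_\ell/d_\ell$ is bounded away from zero, and $EA_2=O(1/r)$.

In particular, (10) gives $e_K(\mu^{AIPT})^2\ge a_0-o_P(1)$ whenever $K=o(r)$. In the Fourier economy $\ell$ can be any even number, which proves the claim made after Theorem 2.

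*Step 2: Estimation.* Split the training sample into four equal blocks. Let $\hat M_k$ contain the average returns, in block $k$, of the portfolios managed by the normalized monomials. Given $\mu$, we have $\hat M_k=M+E_k$ with independent centered $E_k$.

For a harmonic $H$ of degree $\ell$ and unit norm, the managed return has variance at most $1+\|H\|_4^2\|\mu\|_4^2/N$. We may condition on $\|\mu\|_4$ being bounded. Then (F2) shows that the covariance of $E_k$ is at most $(C/T)I$. Define

$$\hat A_1=\operatorname{tr}(\hat M_1\hat M_2'),\qquad \hat A_2=\operatorname{tr}(\hat M_1\hat M_2'\hat M_3\hat M_4').$$

Both are unbiased. A multilinear form in $j$ of the $E_k$ has second moment at most $(C/T)^j$ times the sum of its squared coefficients. Thus $\operatorname{Var}\hat A_1\le C(1/T+r^2/T^2)\to0$.

For $\hat A_2$, the sums of squared coefficients are:

| Noise matrices in the term | Sum of squared coefficients |
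|---|---|
| One | $\operatorname{tr}((MM')^3)\le A_2^{3/2}$ |
| Two, adjacent | $rA_2$ |
| Two, opposite | $A_1^2$ |
| Three | $r^2A_1$ |
| Four | $r^4$ |

Therefore

$$\operatorname{Var}\hat A_2\le C\Big(\frac{A_2^{3/2}}{T}+\frac{rA_2+1}{T^2}+\frac{r^2}{T^3}+\frac{r^4}{T^4}\Big)=o\big((A_2+1/K)^2\big).$$

The last step uses $r^2/T^2=o(1/K)$ and $1/T=o(1/K)$. We obtain $K\hat A_2=KA_2+o_P(KA_2+1)$.

*Step 3: The test.* Reject when $\hat A_1>a_0/2$ and $K\hat A_2<a_0^2/32$.

Under $\mu^{AIPT}$, we have $A_1=a_0+o_P(1)$ and $KA_2=o_P(1)$, so the test rejects with probability tending to one.

Under the null there are two cases. If $A_1<a_0/3$, the first condition fails with probability tending to one. Otherwise (10) gives $KA_2\ge a_0^2/9-o(1)$, and the second condition fails with probability tending to one. □

## G Proof of Theorem 4

In this section $\Phi$ and $\mathcal K$ refer to the training sample.

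*The AIPT benchmark.* Under $\mu^{AIPT}$, the data contribute precision $\Phi'(I+\mathcal K)^{-1}\Phi$ about $\lambda_{\le L}$. By Lemma 1, this matrix lies between $(1-o_P(1))TI$ and $(1+o_P(1))TI$. The posterior mean of $\lambda_{\le L}$ therefore has expected squared norm

$$\sum_{\ell\le L}\Big(m_\ell-\frac{m_\ell}{1+Tm_\ell/d_\ell}\Big)+o(1)=\mathcal S^2+o(1).$$

For $\ell>L$, the design matrix has squared Frobenius norm $Td_\ell$, and the covariance of returns is at least $I$. So the posterior mean of $\lambda_\ell$ has expected squared norm at most $Tm_\ell^2/d_\ell$. These terms sum to $o(1)$. Hence, in the AIPT economy,

$$E[w^{LFM\prime}R_{T+1}]=E|w^{LFM}|^2=\mathcal S^2+o(1), \tag{11}$$

and every strategy satisfies

$$E[w'R_{T+1}]=E[w'w^{LFM}]\le(\mathcal S+o(1))\,(E|w|^2)^{1/2}. \tag{12}$$

*Part i.* The blocks $\tilde\lambda_\ell$ are independent, symmetric, and rotation invariant. By irreducibility and bounded convergence, their covariances are $(1+o(1))m_\ell I/d_\ell$.

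Given the characteristics, $w^{LFM}=\mathcal BR$ for a matrix $\mathcal B$, where $R$ stacks the training returns. Both expectations in (11) are therefore sums over degrees of bounded terms that are linear in the block covariances, plus a term due to noise. The terms with $\ell\le L$ change by $o(1)$ when we pass to $\mu^{APT}$.

It remains to remove the degrees above $L$. The AIPT covariance of $R$ is at least $I$, so $\|\mathcal B\|_F^2\le\theta^2$. These degrees thus contribute at most $\theta^2E\|\mathcal K\|_{op}=o(1)$ to $E|w^{LFM}|^2$. By Cauchy–Schwarz they also contribute $o(1)$ to the expected return. So both expectations in (11) equal $\mathcal S^2+o(1)$ under $\mu^{APT}$.

*Part ii.* Scale a feasible $w$ so that $E|w|^2=1$ under $\mu^{APT}$. For fixed $A$, let $w_A=w\mathbf 1\{|w|\le A\}$. By construction and (F2), $E|\mu_T|^4\le E\|\mu^{APT}\|_4^4\le C$. Since $\Pr(|w|>A)\le A^{-2}$, Hölder's inequality shows that truncation changes the expected return by at most $CA^{-1/2}$.

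The statistics $|w_A|^2$ and $w_A'R_{T+1}$ are feasible functions of the panel. The first is bounded. The second has bounded second moment in both economies, so it is uniformly integrable. By Theorem 2, their expectations agree in the two economies up to $o(1)$. Applying (12) to $w_A$ gives $SR(w)\le\mathcal S+CA^{-1/2}+o(1)$. Now let $A\to\infty$.

*Part iii.* Let $\mathcal C$ consist of all sums of at most $K$ vectors $c\,v_\ell(u)$ with $\ell\le L$. Here $c$ ranges over a $D^{-C}$-grid of $[-D,D]$ and $u$ over a $D^{-C}$-net of $\mathbb S$. Then $\log|\mathcal C|=O(KD\log D)=o(T)$. The maps $v_\ell$ have bounded Lipschitz constants by (F4). So for large $C$, some $x^\circ\in\mathcal C$ that depends only on $\tilde\lambda$ satisfies $|x^\circ-\tilde\lambda|=o_P(1)$.

Let $y=\Phi'R/T$. By Lemma 1, $y=\tilde\lambda+o_P(1)+\zeta$. Here $\zeta=\Phi'\epsilon/T$ is conditionally Gaussian, with covariance at most $2I/T$ with probability tending to one.

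Let $\hat x$ be the point of $\mathcal C$ nearest to $y$. Then $|\hat x-x^\circ|^2\le2(y-x^\circ)'(\hat x-x^\circ)$, and so

$$|\hat x-x^\circ|\le o_P(1)+2\max_{x\in\mathcal C,\ x\ne x^\circ}\frac{|\zeta'(x-x^\circ)|}{|x-x^\circ|}=o_P(1)+O_P\Big(\sqrt{\log|\mathcal C|/T}\Big)=o_P(1).$$

Project $\hat x$ onto a ball whose radius tends to infinity slowly enough. Since $|\tilde\lambda|^2$ is uniformly integrable, the projected estimate satisfies $E|\hat x-\tilde\lambda|^2\to0$.

The strategy $w_i=N^{-1/2}\sum_{\ell\le L}\hat x_\ell'Y_\ell(Z_{i,T})$ then has $E[w'R_{T+1}]=E[\hat x'\tilde\lambda]$ and $E|w|^2=E|\hat x|^2$. Both equal $E|\tilde\lambda|^2+o(1)=\mathcal S_{\max}^2+o(1)$. □
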